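# EXACT RECOVERY OF SMOOTH SHAPES AND CONVERGENCE RATES OF EVERY ORDER FOR THE AUGMENTED LAGRANGIAN METHOD IN TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-stationary Augmented Lagrangian Method (Bregman iteration) for total variation denoising, where the forward operator is the identity. The exact image is either binary, in any dimension $d\ge2$, or planar and periodic with finitely many gray values and separated edges. For these images we reach the benchmark which Frick and Scherzer took from Groetsch's theory of the Tikhonov-Morozov method. Suppose that the accumulated step sizes $t_n$ grow at most geometrically, and let $q>2$. Then the error for exact data is $\mathcal O(t_n^{-q/2})$, and the discrepancy principle gives the Bregman rate $\mathcal O(\delta^{2-2/q})$, if and only if the image has a variational curvature in weak $L^q$.

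For smooth edges and exact data the method terminates. A binary image with $C^{2,\alpha}$ edges, of arbitrary shape, is reproduced exactly after a time that does not depend on the step sizes, and the inverse total variation flow reaches it in finite time. A planar periodic image with finitely many gray values and disjoint $C^2$ edges is reproduced after finitely many steps, provided that the step sizes do not tend to zero.

## 1. Introduction

This paper deals with the speed of the *Augmented Lagrangian Method* (the ALM) for the problem

$$J(u)\to\min\qquad\text{subject to}\qquad Ku=g, \tag{1}$$

where $J$ is convex, $K$ is linear, and the available data $g^\delta$ satisfy $\|g^\delta-g\|\le\delta$. We take $K=\mathrm{Id}$, as in the stable evaluation of unbounded operators, and we take for $J$ the total variation. The method then has the following form.

**Algorithm 1.1** (the ALM)**.** Set $p_0^\delta=0$. Given step sizes $\tau_n>0$ with $t_n:=\tau_1+\dots+\tau_n\to\infty$, define for $n\ge1$

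$$u_n^\delta=\operatorname*{argmin}_{u}\Big(\frac{\tau_n}{2}\|u-g^\delta\|^2+J(u)-\langle p_{n-1}^\delta,u\rangle\Big),\qquad p_n^\delta=p_{n-1}^\delta+\tau_n(g^\delta-u_n^\delta). \tag{2}$$

For exact data we omit the superscript $\delta$. Algorithm 1.1 is the *Bregman iteration* of Osher et al. [22], which was designed to restore the contrast that total variation regularization removes. Its limit for vanishing step sizes is the *inverse total variation flow* [5].

For a general convex functional, the standard source condition yields

$$\|Ku_n-g\|=\mathcal O(t_n^{-1})\qquad\text{and a Bregman distance of order }\ \mathcal O(\delta), \tag{3}$$

see Burger, Resmerita & He [6] and Frick & Scherzer [13]. For $J(u)=\frac12\|Lu\|^2$ the ALM is the iterated Tikhonov-Morozov method, which attains every order $\mathcal O(\delta^{2-\varepsilon})$ under suitable source conditions (Groetsch [16]). Frick and Scherzer proposed these rates as a benchmark for the convex case. They expected the speed of the dual variables $p_n$ to be the key, and they asked for conditions on the solution that govern it.

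Later work on the ALM treated the discrepancy principle [12] and rates below (3) [11]. Grasmair [15] obtained Bregman rates up to $\delta^{4/3}$ for convex Tikhonov regularization. Sprung & Hohage [24] reached $\delta^{3/2}$ with a fixed number of Bregman steps whose size tends to infinity.

A second line of research concerns exact recovery. The flow reproduces nonlinear eigenfunctions, such as the characteristic function of a ball, in finite time [4, 5]. The same holds for certain orthogonal sums of eigenfunctions [23]. Finite termination is also known for $\ell^1$ minimization in finite dimensions [25], where it rests on polyhedrality. Neither argument applies to a general shape.

We prove the following results. The classes of images are specified in Definition 2.3.

- *Rates of every order, with converse* (Theorem 4.3). Let $g$ be binary, or planar with separated edges, and let $t_n/t_{n-1}$ be bounded. For $q>2$, a variational curvature in weak $L^q$ is necessary and sufficient for each of the following rates: $t_n^{-q/2}$ for the primal variables, $t_n^{1-q/2}$ for the dual variables, and $\delta^{2-2/q}$ for the Bregman distance.
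- *Exact recovery of smooth shapes* (Theorems 5.5 and 7.1). If $g$ is binary with $C^{2,\alpha}$ edges, there is a time $T$ such that, for all step sizes,
$$\boxed{u_n=g\quad\text{whenever}\quad t_{n-1}\ge T.}$$
The inverse total variation flow reaches $g$ by the same time.
- *Exact recovery of gray values* (Theorem 6.2). If $g$ is planar and periodic with $C^2$ edges, and $\tau_n\not\to0$, then $u_n=g$ for all large $n$.

The first result is the benchmark for these images, and it confirms the role of the dual variables predicted in [13]. The other two are the main contribution of the paper. Their difficulty lies in small steps. For a binary image, one step that is large compared with the curvature already identifies the set, by a calibration argument as in Chan & Esedoḡlu [10], and the next step is exact. With small steps, an error on one side of an edge can hide an error on the other side and delay its correction. For binary images we show that this interaction is eventually confined to the places where the curvature is small, and that the delays are summable.

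Several of our tools are established ones. We use comparison by submodularity [1], density estimates for level sets [9, 21], the comparison of touching level lines due to Caselles, Chambolle & Novaga [7, 8], and a recursion familiar from Łojasiewicz inequalities [2].

## 2. Basic Definitions

Here we fix the setting and collect the known facts that will be needed.

**Assumption 2.1.** (i) $\Omega$ is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or a bounded connected Lipschitz domain in $\mathbb R^d$, with $d\ge2$. The norms of $L^2(\Omega)$ and $L^1(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_1$, and $J(u)=|Du|(\Omega)$.

(ii) The image $g\in BV(\Omega)$ takes exactly the values $0=g_0<g_1<\dots<g_M=1$. For $1\le k\le M$ we write
$$A_k=\{g\ge g_k\},\qquad s_k=\tfrac12(g_{k-1}+g_k),\qquad \gamma=\min_k(g_k-g_{k-1}).$$

The normalization of the range amounts to a rescaling of the step sizes. All sets are measurable and are understood up to null sets. Balls $B_\varrho(y)$ are intersected with $\Omega$.

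We denote the perimeter by $P(E)=J(\chi_E)$ and use the following properties, for which we refer to [21].

- The coarea formula $J(u)=\int P(\{u>s\})\,ds$ holds, and so does the isoperimetric inequality $|E|^{1-1/d}\le C_\Omega P(E)$ for $|E|\le|\Omega|/2$.
- The perimeter is submodular:
$$P(E\cap F)+P(E\cup F)\le P(E)+P(F). \tag{4}$$
- It is local. If $Y$ and $Z$ have positive distance, then
$$P(E\cup Y\cup Z)+P(E)=P(E\cup Y)+P(E\cup Z). \tag{5}$$
- If $P(E)<\infty$ and $V(\varrho)=|E\cap B_\varrho(y)|$, then for almost every $\varrho<1/2$
$$P(E\cap B_\varrho(y))+P(E\setminus B_\varrho(y))=P(E)+2V'(\varrho). \tag{6}$$
- On $\mathbb T^2$, a minimizer of $P(F)-\int_Ff$ with bounded $f$ is an open set with $C^1$ boundary [21, Thm. 21.8].

Our source conditions are expressed by the following notion.

**Definition 2.2.** A function $H\in L^1(\Omega)$ is a *variational curvature* of $g$ if
$$J(v)\ge J(g)+\int_\Omega H(v-g)\qquad\text{for all }v\text{ with }0\le v\le1. \tag{7}$$
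It belongs to *weak* $L^q$ if $|\{|H|>\lambda\}|\le C\lambda^{-q}$ for all $\lambda>0$.

For $g=\chi_A$, condition (7) says that $A$ minimizes $P(F)-\int_FH$. This is the variational mean curvature of geometric measure theory [3].

**Definition 2.3.** (i) The image $g$ is *binary* if $M=1$. We then write $g=\chi_A$.

(ii) It is *planar with separated edges* if $\Omega=\mathbb T^2$ and there is $R\in(0,1/8]$ such that $g$ takes at most two values on every disc of radius $4R$.

(iii) It has *$C^2$ edges* (or *$C^{2,\alpha}$ edges*, $0<\alpha\le1$) if there is a compact embedded hypersurface $\Gamma\subset\Omega$ of that class, without boundary, such that $g$ is locally constant on $\Omega\setminus\Gamma$ and jumps at every point of $\Gamma$. The hypersurface need not be connected.

On $\mathbb T^2$, property (iii) implies (ii). In the situation of (iii), we call the brighter side of $\Gamma$ the *inner* side. Let $b$ be the signed distance to $\Gamma$, negative on the inner side. We fix $R_0\in(0,1/8]$ so small that the tube $\{|b|\le R_0\}$ lies in $\Omega$, that $b$ is as smooth as $\Gamma$ there [14, Sec. 14.6], and that $g$ is constant on every ball of radius at most $R_0$ which misses $\Gamma$. We set $\kappa=\Delta b$. On $\Gamma$ this is the sum of the principal curvatures.

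Let $\phi\in C_c^\infty(-R_0,R_0)$ satisfy $0\le\phi\le1$ and $\phi=1$ near $0$. Then $H_\Gamma=\operatorname{div}(\phi(b)\nabla b)$ is continuous and equals $\kappa$ on $\Gamma$. By the Gauss-Green formula,
$$\int_FH_\Gamma\le P(F)\ \text{ for all }F,\qquad\int_{A_k}H_\Gamma=P(A_k). \tag{8}$$
Hence $H_\Gamma$ is a bounded variational curvature of $g$.

We turn to the ALM. The set $\partial J(0)$ consists of all $p\in L^2(\Omega)$ with $\langle p,v\rangle\le J(v)$ for every $v$. Its elements have mean zero, and $J$ is its support function. Moreover, $p\in\partial J(u)$ if and only if $p\in\partial J(0)$ and $\langle p,u\rangle=J(u)$. The Bregman distance therefore reduces to $D^p(v,u)=J(v)-\langle p,v\rangle$.

By [13, Thm. 3.1, Cor. 3.3, Prop. 4.2], we have $p_n^\delta\in\partial J(u_n^\delta)$, the norms $\|u_n^\delta-g^\delta\|$ do not increase, and $p_n^\delta$ is the projection of $p_{n-1}^\delta+\tau_ng^\delta$ onto $\partial J(0)$. Consequently
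$$\|p_n^\delta-p_n\|\le t_n\delta, \tag{9}$$
and $\|p_n-p^\dagger\|$ does not increase if $p^\dagger\in\partial J(g)$.

Let $t_0=0$, $0\le m<n$ and $s=t_n-t_m$. Güler's inequality ([17, Lem. 2.2], [13, Prop. 5.1]), applied from step $m$ on, states that for $p\in\partial J(0)$
$$2s\langle p-p_n^\delta,g^\delta\rangle+s^2\|u_n^\delta-g^\delta\|^2\le\|p-p_m^\delta\|^2-\|p-p_n^\delta\|^2. \tag{10}$$
For $p=p^\dagger\in\partial J(g)$ we have $\langle p-p_n^\delta,g\rangle\ge0$, and Young's inequality gives
$$\|u_n^\delta-g^\delta\|^2\le\delta^2+\frac{\|p^\dagger-p_m^\delta\|^2}{(t_n-t_m)^2}. \tag{11}$$

For exact data we use the abbreviations
$$r_n=g-u_n,\qquad\Phi_n(F)=P(F)-\int_Fp_n\ge0,\qquad e_n=J(g)-\langle p_n,g\rangle .$$
Thus $e_n=D^{p_n}(g,u_n)=\sum_k(g_k-g_{k-1})\Phi_n(A_k)$. By (10), $\langle p_n,g\rangle\ge\langle p,g\rangle-\|p\|^2/(2t_n)$ for every $p\in\partial J(0)$, so $e_n\to0$.

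Finally, we have $\Phi_n(\{u_n>s\})=0$ for every $s\in\mathbb R$. For almost every $s$ this follows from the coarea formula, and lower semicontinuity extends it to all $s$.

## 3. Maximum Principles and the Dual Variables

In this section we show that the dual variables move monotonically, or almost so, at every point. The arguments are elementary, and they all start from the observation that
$$\Phi_n(E)=0\quad\Longrightarrow\quad\tau_n\int_Er_n=\Phi_{n-1}(E)\ge0. \tag{12}$$

**Lemma 3.1.** *We have $0\le u_n\le1$ and $|p_n|\le t_n$. If $g=\chi_A$, then $p_n$ is non-decreasing in $n$ on $A$ and non-increasing on $\Omega\setminus A$, and $\|r_n\|_1=2\langle r_n,g\rangle$.*

*Proof.* On $E=\{u_n>1\}$ we have $r_n<0$, so $E$ is null by (12). Replacing $g$ by $1-g$ turns $(u_n,p_n)$ into $(1-u_n,-p_n)$, which gives $u_n\ge0$. The other claims follow from (2) and $\int_\Omega r_n=0$. □

**Lemma 3.2.** *With $C_g=6M/\gamma^2$, the following holds for $n\ge1$ and $0\le m<n$:*
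$$e_{n-1}-e_n=\tau_n\langle r_n,g\rangle,\qquad\|r_n\|^2\le\langle r_n,g\rangle\le\frac{e_m}{t_n-t_m},\qquad\|r_n\|_1\le C_g\langle r_n,g\rangle. \tag{13}$$
*In particular, $e_m=0$ implies $u_n=g$ and $p_n=p_m$ for all $n>m$.*

*Proof.* The identity follows from (2). Since all $p_k$ belong to $\partial J(0)$, we have
$$\tau_n\langle r_n,u_n\rangle=J(u_n)-\langle p_{n-1},u_n\rangle\ge0,\qquad\tau_{n+1}\langle r_{n+1},u_n\rangle=\langle p_{n+1},u_n\rangle-J(u_n)\le0.$$
Inserting $u_n=g-r_n$ gives
$$\langle r_{n+1},g\rangle\le\langle r_{n+1},r_n\rangle\le\|r_n\|^2\le\langle r_n,g\rangle.$$
So $\langle r_n,g\rangle$ does not increase, and summing the identity proves the second assertion.

For the third, let $W=\{|r_n|\ge\gamma/2\}$ and $w=\int_W|r_n|\le2\gamma^{-1}\langle r_n,g\rangle$. The set $\{u_n>s_k\}$ agrees with $A_k$ outside $W$. By (12), the numbers $a_k=w+\int_{A_k}r_n$ are therefore non-negative. Since
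$$\sum_k(g_k-g_{k-1})a_k=w+\langle r_n,g\rangle,$$
we obtain $a_k\le3\gamma^{-2}\langle r_n,g\rangle$.

Outside $W$, the set $\{u_n>g_{k-1}\}$ agrees with $A_k\cup\{g=g_{k-1},\,r_n<0\}$. By (12), the integral of the negative part $r_n^-$ over $\{g=g_{k-1}\}$ is thus at most $a_k$. On $\{g=1\}$ the negative part vanishes. Hence $\|r_n\|_1=2\int_\Omega r_n^-\le2\sum_ka_k$. □

**Corollary 3.3.** *The sequence $p_n$ converges in $L^1(\Omega)$ to a variational curvature $p_\infty$ of $g$, and*
$$\|p_\infty-p_n\|_1\le\sum_{k>n}\tau_k\|r_k\|_1\le C_ge_n. \tag{14}$$
*Every variational curvature $H$ of $g$ satisfies*
$$e_n\le\int_\Omega(H-p_n)r_n. \tag{15}$$
*If $H\in L^2(\Omega)$, then $\|p_n\|\le2\|H\|$ for all $n$.*

*Proof.* Estimate (14) follows from (13). Passing to the limit in $J(v)\ge J(g)-e_n+\langle p_n,v-g\rangle$ gives (7) for $p_\infty$. Next, $e_n=J(g)-J(u_n)-\langle p_n,r_n\rangle$, and $v=u_n$ is allowed in (7) by Lemma 3.1. This proves (15). If $H\in L^2(\Omega)$, then (15) yields
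$$\|H-p_{n-1}\|^2=\|H-p_n+\tau_nr_n\|^2\ge\|H-p_n\|^2,$$
and hence $\|H-p_n\|\le\|H\|$. □

The existence of an integrable variational curvature of a set is due to Barozzi, Gonzalez & Tamanini [3]. What we need is the quantitative bound (14).

For more than two gray values, the iterates may leave the local range of $g$. In the plane this overshoot is summable.

**Proposition 3.4.** *Let $\Omega=\mathbb T^2$ and $0<R\le1/8$, and let $g$ have a variational curvature $H\in L^2(\Omega)$. There is $V_0>0$, depending only on $R$ and $\|H\|$, such that with $\varepsilon_n=\|r_n\|_1/V_0$, for all $x$ and $n$,*
$$\operatorname*{ess\,inf}_{B_{4R}(x)}g-\varepsilon_n\le u_n\le\operatorname*{ess\,sup}_{B_{4R}(x)}g+\varepsilon_n\qquad\text{a.e. on }B_R(x). \tag{16}$$
*Moreover, $\varepsilon_n\to0$, and $\zeta_m:=\sum_{k>m}\tau_k\varepsilon_k\le C_ge_m/V_0\to0$.*

*Proof.* By symmetry it suffices to prove the upper bound, and we may assume $r_n\neq0$. Let $E$ be the set of all points of $\Omega$ at which $u_n$ exceeds the right hand side of (16). Put $V(\varrho)=|E\cap B_\varrho(x)|$. By Chebyshev's inequality, $V(4R)\le V_0$. Since $\Phi_n(E)=0$ and $\Phi_n\ge0$, formula (6) gives
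$$\Phi_n(E\cap B_\varrho(x))\le2V'(\varrho)\qquad\text{for a.e. }\varrho<4R. \tag{17}$$
Choose such a radius in $(3R,4R)$ with $V'(\varrho)\le V_0/R$. By (17) and $\|p_n\|\le2\|H\|$, the perimeter of $E$ in $B_{3R}(x)$ is at most
$$P_0=2\|H\|\sqrt{V_0}+2V_0/R.$$

For almost every $\varrho$, the number $V'(\varrho)$ is the length of $E\cap\partial B_\varrho(x)$. If $0<V'(\varrho)<2\pi\varrho$, then $\chi_E$ has variation at least $2$ along this circle. By slicing in polar coordinates, these radii form a subset of $(R,2R)$ of measure at most $P_0/2$. The radii in $(R,2R)$ with $V'(\varrho)=2\pi\varrho$ have measure at most $V_0/(2\pi R)$.

We choose $V_0$ so small that these two bounds add up to less than $R$. Then (17) holds with $V'(\varrho)=0$ for some $\varrho\in(R,2R)$. Since $r_n<0$ on $E\cap B_\varrho(x)$, this set is null by (12). The last assertions follow from (13) and (14). □

## 4. Convergence Rates

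We now characterize all polynomial rates beyond (3). The basic estimate says that the term $p_n$ in (15) does no harm.

**Lemma 4.1.** *Let $g$ be binary, or planar with separated edges, and let $H\in L^2(\Omega)$ be a variational curvature of $g$. There is a constant $C_0$, independent of $n$ and of the step sizes, such that*
$$\boxed{e_n\le\int_\Omega(|H|+C_0)\,|r_n|.} \tag{18}$$

*Proof.* If $g$ is binary, then $p_nr_n\ge0$ by Lemma 3.1, and (15) gives (18) with $C_0=0$.

In the planar case, cover $\Omega$ by finitely many discs $B_R(x)$, with $R$ as in Definition 2.3. At almost every point of such a disc, $g$ equals its maximum or its minimum over $B_{4R}(x)$. In the first case (16) gives $r_k\ge-\varepsilon_k$ for all $k$, and so $p_n\ge-\zeta_0$. In the second case $r_k\le\varepsilon_k$ and $p_n\le\zeta_0$. In both cases, distinguishing the sign of $r_n$, we find
$$-p_nr_n\le\zeta_0|r_n|+\varepsilon_n|p_n|.$$
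Since $\|p_n\|_1\le C_gJ(g)$ by (13), the integral of the right hand side is at most $2C_gJ(g)V_0^{-1}\|r_n\|_1$. Now apply (15). □

For the rest of the section we impose the growth condition used in the linear theory of Hanke & Groetsch [18]:
$$t_n\le\sigma t_{n-1}\qquad\text{for some }\sigma\text{ and all }n\ge2. \tag{19}$$
For noisy data we fix $\omega>1$ and stop by the discrepancy principle,
$$n_*=\min\{n\ge1:\ \|u_n^\delta-g^\delta\|\le\omega\delta\}.$$
This index is finite, because (10) with $p=0$ and $m=0$ gives $\|u_n^\delta-g^\delta\|^2\le\delta^2+2J(g)/t_n$. We denote the stopped iterates by $u_*^\delta$ and $p_*^\delta$.

**Proposition 4.2.** *Assume (19) and $p_n\to p_\infty$ in $L^2(\Omega)$. Let $m$ be the smallest positive index with $\|p_m-p_\infty\|\le t_m\delta$. Then, with $C$ depending only on $\sigma$ and $\omega$,*
$$\|p_*^\delta-p_\infty\|\le Ct_m\delta,\qquad D^{p_*^\delta}(g,u_*^\delta)+D^{p_\infty}(u_*^\delta,g)\le Ct_m\delta^2. \tag{20}$$

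*Proof.* Since $e_n\to0$, we have $p_\infty\in\partial J(g)$. By (9), $\|p_m^\delta-p_\infty\|\le2t_m\delta$. Put $\theta=1+2/\sqrt{\omega^2-1}$, and let $N$ be the first index with $t_N\ge\theta t_m$. Then $t_N\le\sigma\theta t_m$, and (11) shows that $n_*\le N$.

After step $n_*$ all residuals are at most $\omega\delta$. Hence
$$\|p_*^\delta-p_\infty\|\le\|p_*^\delta-p_N^\delta\|+\|p_N^\delta-p_N\|+\|p_N-p_\infty\|\le(\omega+2)t_N\delta.$$
The sum of the Bregman distances equals $\langle p_*^\delta-p_\infty,u_*^\delta-g\rangle$, and $\|u_*^\delta-g\|\le(\omega+1)\delta$. □

**Theorem 4.3.** *Let $g$ be binary, or planar with separated edges. Assume (19) and let $2<q<\infty$. The following statements are equivalent.*

*(a) The image $g$ has a variational curvature in weak $L^q$.*

*(b) $D^{p_n}(g,u_n)=\mathcal O(t_n^{1-q})$.*

*(c) $\|u_n-g\|=\mathcal O(t_n^{-q/2})$.*

*(d) $p_\infty\in L^2(\Omega)$ and $\|p_n-p_\infty\|=\mathcal O(t_n^{1-q/2})$.*

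*(e) $D^{p_*^\delta}(g,u_*^\delta)=\mathcal O(\delta^{2-2/q})$ as $\delta\to0$, uniformly over $\|g^\delta-g\|\le\delta$.*

*If they hold, then $\|u_n-g\|_1=\mathcal O(t_n^{-q})$ and*
$$\boxed{\|p_*^\delta-p_\infty\|=\mathcal O(\delta^{1-2/q}),\qquad D^{p_\infty}(u_*^\delta,g)=\mathcal O(\delta^{2-2/q}).} \tag{21}$$

*Proof.* (a)⇒(b). The curvature $H$ lies in $L^2(\Omega)$, and $h=|H|+C_0$ lies in weak $L^q$. Since $|r_n|\le1$, Lemma 4.1 gives for every $\lambda>0$
$$e_n\le\lambda\|r_n\|_1+\int_\Omega(h-\lambda)^+\le\lambda\|r_n\|_1+C\lambda^{1-q}.$$
Minimizing over $\lambda$ yields $e_n\le C\|r_n\|_1^{1-1/q}$. By (13), there is $c>0$ such that
$$e_n+c\,\tau_ne_n^{q/(q-1)}\le e_{n-1}. \tag{22}$$
Put $y_n=Lt_n^{1-q}$. If $L$ is large in terms of $c$, $q$ and $\sigma$, then for $n\ge2$
$$y_{n-1}-y_n\le L(q-1)\sigma^q\tau_nt_n^{-q}\le c\,\tau_ny_n^{q/(q-1)}.$$
The left hand side of (22) increases with $e_n$, so $e_{n-1}\le y_{n-1}$ implies $e_n\le y_n$. We enlarge $L$ to start the induction and obtain (b).

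(b)⇒(a). From $|p_n|\le t_n$ and (14) we get
$$t_n\,|\{|p_\infty|>2t_n\}|\le\|p_\infty-p_n\|_1\le C_ge_n=\mathcal O(t_n^{1-q}).$$
In view of (19), $p_\infty$ lies in weak $L^q$.

(b)⇒(c). For large $n$, let $m$ be the last index with $t_m\le t_n/2$. Then $t_m\ge t_n/(2\sigma)$, and (13) shows that both $\|r_n\|^2$ and $\|r_n\|_1$ are $\mathcal O(t_n^{-q})$.

(c)⇒(d). We have $\sum_{k>n}\tau_k\|r_k\|\le C\int_{t_n}^\infty t^{-q/2}\,dt$.

(d)⇒(e). By (19), the index $m$ of Proposition 4.2 satisfies $t_m=\mathcal O(\delta^{-2/q})$. Thus (20) gives (e) and (21).

(e)⇒(b). If some $r_n$ vanishes, then $e_n=0$ and (b) holds. Otherwise we apply (e) with $g^\delta=g$ and $\delta=\|r_n\|/\omega$, which tends to zero. Then $n_*\le n$, so $e_n\le e_{n_*}\le C\|r_n\|^{2-2/q}$ for large $n$. By (13), the recursion (22) holds for large $n$, and (b) follows as before. □

**Remark 4.4.** With $q=2\nu+1$, these are the exponents of the Tikhonov-Morozov method under a Hölder source condition of order $\nu$ [16]. The Bregman distance of the total variation does not see a loss of contrast, so it is (c) that separates the ALM from Tikhonov regularization. Indeed, a single step of size $\tau$ has error $\|p_1\|/\tau$. This is at least $c/\tau$ for large $\tau$, because $\langle p_1,g\rangle\to J(g)>0$.

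Every order occurs, as the next example shows.

**Example 4.5.** Let $0<\beta<1$. Let $A\subset\mathbb T^2$ have a smooth boundary except at the origin, near which $A=\{(x,y):y>|x|^{1+\beta}\}$. Near the origin define
$$\varrho=\max\big(|x|,|y|^{1/(1+\beta)}\big),\qquad\theta=\arctan\big((1+\beta)x\varrho^{\beta-1}\big),\qquad z=(\sin\theta,-\cos\theta).$$
The field $z$ is continuous, belongs to $W^{1,1}$, and equals the outer normal on $\partial A$. The bounds $|\theta|\le C\varrho^\beta$, $|\partial_x\theta|\le C\varrho^{\beta-1}$ and $|\partial_y\theta|\le C\varrho^{-1}$ give $|\operatorname{div}z|\le C\varrho^{\beta-1}$.

Using a partition of unity, we join $z$ to a smooth extension of the normal of length at most one. The divergence of the resulting field is a variational curvature. Since $|\{\varrho<\ell\}|=4\ell^{2+\beta}$, it lies in weak $L^q$ for $q=(2+\beta)/(1-\beta)$.

No larger exponent $\tilde q$ is possible. Removing the cap $X=\{|x|^{1+\beta}<y<\ell^{1+\beta}\}$ shortens the boundary by at least $c\ell^{1+2\beta}$. By (7), this gain is at most $C|X|^{1-1/\tilde q}\le C\ell^{(2+\beta)(1-1/\tilde q)}$, which forces $\tilde q\le q$.

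## 5. Exact Recovery of Binary Images

In this section we prove that smooth shapes are recovered in finite time. We start with a standard density estimate and a barrier argument. Both will be used again in Section 6.

**Lemma 5.1.** *There is $c_0=c_0(\Omega)>0$ with the following property. Let $0<\varepsilon\le1/8$, and let $E$ have finite perimeter. If $P(E)\le P(E\setminus B_\varrho(y))$ for all $\varrho<\varepsilon$ and $|E\cap B_\varepsilon(y)|<c_0\varepsilon^d$, then $E$ is null in a neighborhood of $y$.*

*Proof.* Let $c_0\le|\Omega|/2$ and $V(\varrho)=|E\cap B_\varrho(y)|$. By (6) and the isoperimetric inequality, $V^{1-1/d}\le2C_\Omega V'$ almost everywhere on $(0,\varepsilon)$. If $V$ were positive on this interval, integration would give $V(\varepsilon)\ge(\varepsilon/(2dC_\Omega))^d$. This is excluded for small $c_0$. □

For $x\in\Gamma$ we write $B_R^+(x)=B_R(x)\cap\{b>0\}$.

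**Lemma 5.2.** *Let $g$ have $C^2$ edges. There is $c_1\in(0,32^{-d}c_0)$, depending only on $\Omega$ and $\Gamma$, with the following property. Let $x\in\Gamma$, $0<R\le R_0$, $0<\eta\le1$ and $\mu\ge0$ be such that $\kappa+\mu\ge\eta$ on $B_R(x)$. Let $E$ be a set of finite perimeter with*
$$P(E)+\mu|X|\le P(E\setminus X) \tag{23}$$
*for all $X\subset E\cap B_R^+(x)$. If $|E\cap B_R^+(x)|\le c_1(\eta R^2)^d$, then $E\cap B_{R/8}^+(x)$ is null. The same holds with $(b,\kappa)$ replaced by $(-b,-\kappa)$.*

*Proof.* Choose a smooth $\psi$ with $0\le\psi\le1$, with $\psi=0$ on $B_{R/8}(x)$ and $\psi=1$ outside $B_{R/2}(x)$, and with $|\nabla^j\psi|\le CR^{-j}$ for $j=1,2$. On $B_R(x)$ put
$$\varepsilon=c_2\eta R^2,\qquad f=b-\varepsilon\psi,\qquad z=\nabla f/|\nabla f|.$$
For a sufficiently small constant $c_2\le1/4$, the field $z$ is well defined and $|\operatorname{div}z-\kappa|\le C\varepsilon R^{-2}\le\eta/2$. Thus $\operatorname{div}z+\mu>0$.

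Let $c_1<c_0c_2^d$. If $y\in B_{3R/4}(x)$ and $b(y)\ge\varepsilon$, then $B_\varepsilon(y)\subset B_R^+(x)$, and Lemma 5.1 applies. Therefore $b<\varepsilon$ almost everywhere on $E\cap B_{3R/4}(x)$. It follows that, for $\varrho>0$, the set
$$X_\varrho=E\cap B_{3R/4}(x)\cap\{f>\varrho\}$$
is contained in $B_{R/2}^+(x)$.

For almost every $\varrho$, the reduced boundary of $X_\varrho$ has two parts. One belongs to the reduced boundary of $E$ and has measure $P_1$. The other lies in $\{f=\varrho\}$, has outer normal $-z$, and has measure $P_2$. The Gauss-Green formula and (23) give
$$\int_{X_\varrho}\operatorname{div}z\le P_1-P_2=P(E)-P(E\setminus X_\varrho)\le-\mu|X_\varrho|.$$
So $X_\varrho$ is null, and the claim follows as $\varrho\to0$. The proof does not depend on the orientation of $\Gamma$. □

For the rest of the section let $g=\chi_A$ and $E_n=\{u_n>1/2\}$. We measure the progress of the dual variables as follows. A number $\lambda>0$ is called *admissible at step $n$* if
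$$\Phi_n(A)\le\Phi_n(F)+\lambda|A\triangle F|\qquad\text{for all }F\subset\Omega. \tag{24}$$
If $H$ is a bounded variational curvature, then $\|H\|_\infty$ is admissible at step $0$. By Lemma 3.1, for $m\le n$ and $P(F)<\infty$,
$$\Phi_n(F)-\Phi_n(A)=\Phi_m(F)-\Phi_m(A)+\int_{A\triangle F}|p_n-p_m|. \tag{25}$$
Hence an admissible number stays admissible.

**Lemma 5.3.** *Let $\lambda$ be admissible at step $k$, and let $n>k$. If $\tau_n\ge2\lambda$, then $e_n=0$. In every case,*
$$e_n\le2^{-(t_n-t_k)/(2\lambda)}e_k. \tag{26}$$

*Proof.* On $A\triangle E_n$ we have $|p_n-p_{n-1}|\ge\tau_n/2$. Since $\Phi_n(E_n)=0$, identity (25) and admissibility at step $n-1$ give $e_n\le(\lambda-\tau_n/2)|A\triangle E_n|$. This proves the first claim.

Next, insert $F=\{u_n>s\}$ into (24) and integrate over $s\in(0,1)$. With Lemma 3.1 and (13) we obtain
$$e_n\le\lambda\|r_n\|_1=2\lambda(e_{n-1}-e_n)/\tau_n.$$
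Since $1+x\ge2^x$ on $[0,1]$, this gives $e_n\le2^{-\tau_n/(2\lambda)}e_{n-1}$ if $\tau_n<2\lambda$. By the first claim, the same bound holds for larger steps. □

Thus bounded curvature already implies exponential decay of $e_n$, for arbitrary step sizes. The decisive fact is that, for smooth edges, $\lambda$ can be halved within a time not much longer than $\lambda$.

Let $g$ have $C^2$ edges. Given $\lambda>0$, put $\eta=\min(\lambda/8,1)$. Choose $R=R(\lambda)\in(0,R_0]$ such that $|\kappa-\kappa(x)|\le\eta$ on $B_R(x)$ for all $x\in\Gamma$. Define
$$v=c_1(\eta R^2)^d,\qquad\Lambda=\max\Big(0,\log_2\frac{4P(A)}{\lambda v}\Big),\qquad w(\lambda)=(2\Lambda+6)\lambda.$$

**Proposition 5.4.** *Let $g=\chi_A$ have $C^2$ edges. If $\lambda$ is admissible at step $k$ and $t_N-t_k\ge w(\lambda)$, then $\lambda/2$ is admissible at step $N$.*

*Proof.* If $e_N=0$, every positive number is admissible at step $N$. So let $e_N>0$. By Lemma 5.3, $\tau_n<2\lambda$ for $k<n\le N$. Put $\mu=\lambda/2$.

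By (4), it suffices to verify (24) for sets $F\supset A$ and for sets $F\subset A$. Passing from $g$ to $1-g$ exchanges the two cases, so we treat only the first. By compactness in $BV$, there is a set $F$ that minimizes
$$\Phi_N(F)+\mu|F\setminus A|\qquad\text{among all }F\supset A.$$
Let $X=F\setminus A$. We have to show that $\Phi_N(F)+\mu|X|\ge\Phi_N(A)$.

*Step 1: the errors have small volume.* Let $l\ge k$ be the first index with $t_l-t_k\ge2\lambda\Lambda$. Let $m$ be the first index with $t_m\ge t_l+\lambda$. As the steps are shorter than $2\lambda$, we have $t_N-t_m\ge\lambda$. By (26), $e_l\le\lambda v/4$. Hence (13) gives, for $m\le n\le N$,
$$|A\triangle E_n|\le2\|r_n\|_1=4\langle r_n,g\rangle\le4e_l/\lambda\le v.$$
Comparing $F$ with $A$ gives $\mu|X|\le e_N$, so $|X|\le v$ as well.

*Step 2: for $m\le n\le N$, the sets $X$ and $A\setminus E_n$ have positive distance.* Outside $A$ we have $p_N\le0$. The minimality of $F$ therefore implies
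$$P(F)+\mu|Y|\le P(F\setminus Y)\qquad\text{for all }Y\subset X.$$
On $A$ we have $p_n\ge0$. Together with $\Phi_n(E_n)=0$ this implies
$$P(E_n)\le P(E_n\cup Y)\qquad\text{for all }Y\subset A\setminus E_n.$$
Thus $F$ satisfies (23) on the outer side of $\Gamma$, and $\Omega\setminus E_n$ satisfies (23) on the inner side with $0$ in place of $\mu$.

Let $x\in\Gamma$. There are two possibilities.

- If $\kappa(x)\ge-2\eta$, then $\kappa+\mu\ge\eta$ on $B_R(x)$. By Lemma 5.2, $X$ is null in $B_{R/8}(x)$.
- If $\kappa(x)<-2\eta$, then $-\kappa\ge\eta$ on $B_R(x)$. By Lemma 5.2 with the reversed orientation, $A\setminus E_n$ is null in $B_{R/8}(x)$.

Now let $y$ be a density point of $X$. Since $v<c_0(R/32)^d$, Lemma 5.1 shows that $|y-x|\le R/32$ for some $x\in\Gamma$. The first possibility is excluded at this $x$. Hence $A\setminus E_n$ is null in $B_{R/16}(y)$, which proves the claim.

*Step 3: $X\subset E_n$ for $m\le n\le N$.* Let $Y=X\setminus E_n$. We apply (4) to $F$ and $E_n\cup A$, and then (5) with $Z=A\setminus E_n$. This gives
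$$P(F\setminus Y)-P(F)\le P(E_n\cup A)-P(E_n\cup A\cup Y)=P(E_n)-P(E_n\cup Y)\le-\int_Yp_n.$$
The last inequality is $\Phi_n(E_n)\le\Phi_n(E_n\cup Y)$. Since $p_N\le p_n$ outside $A$, it follows that
$$\Phi_N(F\setminus Y)-\Phi_N(F)\le\int_Y(p_N-p_n)\le0.$$
The minimality of $F$ now forces $\mu|Y|=0$.

*Step 4: conclusion.* By Step 3, $u_n>1/2$ on $X$ for $m<n\le N$. Therefore $|p_N-p_m|\ge(t_N-t_m)/2\ge\lambda/2$ on $X$. As $\lambda$ is admissible at step $m$, identity (25) yields
$$\Phi_N(F)-\Phi_N(A)+\mu|X|\ge\big(-\lambda+\tfrac\lambda2+\mu\big)|X|=0.\qquad\square$$

We can now state the main theorem.

**Theorem 5.5.** *Let $g=\chi_A$ be binary.*

*(i) If $g$ has $C^{2,\alpha}$ edges, there is $T=T(A,\Omega)<\infty$ such that for every choice of step sizes*
$$\boxed{t_N\ge T\quad\Longrightarrow\quad u_n=g\ \text{ and }\ p_n=p_N\in\partial J(g)\quad\text{for all }n>N.}$$

*(ii) If $g$ has $C^2$ edges and $\tau_n\not\to0$, then $u_n=g$ for all large $n$.*

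*Proof.* Let $\lambda_j=2^{-j}\|H_\Gamma\|_\infty$. Then $\lambda_0$ is admissible at step $0$.

(i) Since $\kappa$ is Hölder continuous, we may take $R(\lambda)=\min(R_0,c\eta^{1/\alpha})$. Then $w(\lambda_j)=\mathcal O((j+1)2^{-j})$, and
$$T:=\sum_{j\ge0}\big(w(\lambda_j)+2\lambda_j\big)<\infty.$$
Suppose that $e_N>0$. Let $k_j$ be the first index in $\{0,\dots,N\}$ at which $\lambda_j$ is admissible, and put $k_j=N$ if there is none. The sequence $k_j$ is non-decreasing and starts at $0$. It equals $N$ for large $j$, because admissibility at any step up to $N$ implies $e_N\le\lambda_j|A|$ (take $F=\emptyset$).

If $k_j<k_{j+1}$, then $\lambda_j$ is admissible at step $k_j$, whereas $\lambda_{j+1}$ is not admissible at step $k_{j+1}-1$. Proposition 5.4 and Lemma 5.3 give
$$t_{k_{j+1}-1}-t_{k_j}<w(\lambda_j)\qquad\text{and}\qquad\tau_{k_{j+1}}<2\lambda_j.$$
Summing over $j$ yields $t_N<T$. Hence $t_N\ge T$ implies $e_N=0$, and Lemma 3.2 gives the claim.

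(ii) By Proposition 5.4, every $\lambda_j$ eventually becomes admissible. Choose $j$ with $2\lambda_j<\limsup_n\tau_n$. Then $e_n=0$ for some $n$ by Lemma 5.3. □

## 6. Exact Recovery of Gray Value Images in the Plane

Throughout this section $\Omega=\mathbb T^2$, and $g$ has $C^2$ edges and any finite number of gray values. The dual variables no longer have a fixed sign, so Proposition 5.4 is not available. We replace it by a study of their traces on $\Gamma$.

We call a function *piecewise continuous* if it is continuous on $\Omega\setminus\Gamma$ and extends continuously to $\Gamma$ from each side. The two traces carry the superscripts "in" and "out".

**Lemma 6.1.** *All $u_n$ and $p_n$ are piecewise continuous, and $p_n^{\rm in}\ge p_n^{\rm out}$. For $n\ge1$ and $x\in\Gamma$, either $u_n$ is continuous at $x$, or*
$$p_n^{\rm out}(x)\le\kappa(x)\le p_n^{\rm in}(x). \tag{27}$$

*Proof.* We use induction, starting from $p_0=0$. Write $\tau=\tau_n$ and $f=p_{n-1}+\tau g$. By the induction hypothesis, $f$ is piecewise continuous and $f^{\rm in}>f^{\rm out}$. The level set $E_s=\{u_n>s\}$ minimizes
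$$P(F)-\int_F(f-\tau s)=\Phi_n(F)-\tau\int_F(u_n-s),$$
since it minimizes both terms on the right. So $E_s$ has a $C^1$ boundary.

Let $\underline u\le\overline u$ be the essential lower and upper limits of $u_n$ at a point $x\in\Omega$, and suppose that $\underline u<\overline u$. For $s\in(\underline u,\overline u)$ the curves $\partial E_s$ pass through $x$. As the sets are nested, they have a common outer normal there. In suitable coordinates $(\xi,y)$ centered at $x$, each of them is locally a subgraph $\{y<h_s(\xi)\}$. Here $h_s(0)=h_s'(0)=0$, and $h_s\ge h_{s'}$ near $0$ if $s<s'$.

Put $\theta_s=h_s'/\sqrt{1+h_s'^2}$. Varying the graph upwards and downwards shows that $\theta_s$ is Lipschitz near $0$ and that
$$f(\xi,h_s(\xi)+)-\tau s\le-\theta_s'(\xi)\le f(\xi,h_s(\xi)-)-\tau s\qquad\text{for a.e. small }\xi. \tag{28}$$
The signs $\pm$ denote vertical one-sided limits. For small $\xi\ne0$ these exist, because either the graph avoids $\Gamma$, or $\Gamma$ is itself a graph over $\xi$. We claim:

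$(*)$ There are no levels $s<s'$ in $(\underline u,\overline u)$ such that $f(\xi,h_s(\xi)+)\ge f(\xi,h_{s'}(\xi)-)-o(1)$ as $\xi\to0$ from one side.

Otherwise (28) would give $(\theta_{s'}-\theta_s)'\ge\tau(s'-s)-o(1)>0$ on that side. This implies $h_{s'}>h_s$ for small $\xi$ on that side, a contradiction.

Claim $(*)$ excludes three cases. The first is $x\notin\Gamma$. The second is that $\Gamma$ is transversal to the $\xi$-axis, since then any two of the graphs lie on the same side of $\Gamma$ for small $\xi>0$. The third is that $\Gamma$ is tangent to the $\xi$-axis with the inner side above, since $h_s\ge h_{s'}$ and $f^{\rm in}>f^{\rm out}$.

Hence $x\in\Gamma$, and the inner side is locally a subgraph $\{y<h_\Gamma(\xi)\}$ with $h_\Gamma'(0)=0$. The corresponding function $\theta_\Gamma$ satisfies $-\theta_\Gamma'=\kappa(x)+o(1)$. For a level $s$ put
$$\varphi=h_s-h_\Gamma,\qquad\vartheta=\theta_s-\theta_\Gamma,\qquad a^{\rm in/out}=f^{\rm in/out}(x)-\tau s-\kappa(x).$$
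The functions $\vartheta$ and $\varphi'$ have the same sign. By (28), up to terms $o(1)$, the function $-\vartheta'$ equals $a^{\rm out}$ where $\varphi>0$, equals $a^{\rm in}$ where $\varphi<0$, and lies between these numbers where $\varphi=0$. We discard the two levels at which one of the numbers vanishes. For the remaining levels, the following holds near $0$.

- If $0<a^{\rm out}<a^{\rm in}$, then $\varphi<0$ for $\xi\ne0$.
- If $a^{\rm out}<a^{\rm in}<0$, then $\varphi>0$ for $\xi\ne0$.
- If $a^{\rm out}<0<a^{\rm in}$, then $\varphi$ has neither a positive local maximum nor a negative local minimum. Once it is non-zero, it keeps its sign as $|\xi|$ increases. So on a small interval on either side of $0$, it is positive throughout, negative throughout, or identically zero.

By $(*)$, a given strict sign on a given side of $0$ occurs for at most one level. Thus, for all but finitely many $s\in(\underline u,\overline u)$, we have $a^{\rm out}<0<a^{\rm in}$, and $E_s$ coincides near $x$ with the inner side of $\Gamma$. It follows that $u_n$ has the essential limit $\overline u$ from the inner side and $\underline u$ from the outer side. Let $s\to\overline u$ in $a^{\rm in}>0$, and let $s\to\underline u$ in $a^{\rm out}<0$. Since $p_n=f-\tau u_n$, this gives (27).

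We have shown that $u_n$ has an essential limit at every point outside $\Gamma$, and one-sided essential limits at every point of $\Gamma$. So $u_n$ and $p_n$ are piecewise continuous. Where $u_n$ is continuous, $p_n^{\rm in}-p_n^{\rm out}=f^{\rm in}-f^{\rm out}>0$. At the other points of $\Gamma$, (27) gives $p_n^{\rm in}\ge p_n^{\rm out}$. □

**Theorem 6.2.** *Let $\Omega=\mathbb T^2$, and let $g$ have finitely many gray values and $C^2$ edges. If $\tau_n\not\to0$, then $u_n=g$ for all large $n$. In particular, this holds for the stationary ALM with any step size.*

*Proof.* We apply Proposition 3.4 with $H=H_\Gamma$ and $R=R_0/4$ to discs centered on $\Gamma$. In the tube $\{|b|<R\}$ we obtain, for $n\ge m\ge1$,
$$\begin{aligned}r_n&\ge-\varepsilon_n,&p_n&\ge p_m-\zeta_m&&\text{on the inner side},\\ r_n&\le\varepsilon_n,&p_n&\le p_m+\zeta_m&&\text{on the outer side}.\end{aligned} \tag{29}$$
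In particular, for $x\in\Gamma$ the sequence $p_n^{\rm in}(x)$ converges in $(-\infty,\infty]$, and $p_n^{\rm out}(x)$ converges in $[-\infty,\infty)$.

*Step 1: at every $x\in\Gamma$, (27) holds for infinitely many $n$.* Suppose that this fails at $x$. By Lemma 6.1, $u_n$ is continuous at $x$ for all large $n$. So $p_n^{\rm in}(x)-p_n^{\rm out}(x)$ increases by at least $\gamma\tau_n$ in each of these steps, and one of the two limits is infinite. By symmetry we may assume $p_n^{\rm out}(x)\to-\infty$.

Let $\mu=1+\max|\kappa|$. By piecewise continuity and (29), there is a fixed $R_1\le R$ such that $p_n\le-\mu$ on $B_{R_1}^+(x)$ for all large $n$. Let $g_k$ be the inner gray value at $x$, and put $E=\{u_n>s_k\}$. Since $\Phi_n(E)=0$, the set $E$ satisfies (23) in $B_{R_1}^+(x)$. Moreover,
$$|E\cap B_{R_1}^+(x)|\le2\|r_n\|_1/\gamma\to0.$$
Lemma 5.2 with $\eta=1$ shows that $u_n\le s_k$ on $B_{R_1/8}^+(x)$ for large $n$. By continuity at $x$, the inner trace of $u_n$ at $x$ is also at most $s_k$. Thus $p_n^{\rm in}(x)$ increases by at least $\gamma\tau_n/2$ in each step and tends to $+\infty$. But then (27) holds for all large $n$, a contradiction.

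*Step 2: a uniform bound near $\Gamma$.* Choose $\bar\tau>0$ with $\tau_n\ge\bar\tau$ for infinitely many $n$, and put $\epsilon=\gamma\bar\tau/8$. For each $x\in\Gamma$, Step 1 provides an index $m$ at which (27) holds and $\zeta_m\le\epsilon$. In a neighborhood of $x$ we then have $p_m\ge H_\Gamma-\epsilon$ on the inner side and $p_m\le H_\Gamma+\epsilon$ on the outer side. By (29) and the compactness of $\Gamma$, there is a tube $U=\{|b|<R_2\}$, with $R_2\le R$, such that for all large $n$
$$p_{n-1}\ge H_\Gamma-2\epsilon\ \text{ on the inner half of }U,\qquad p_{n-1}\le H_\Gamma+2\epsilon\ \text{ on the outer half of }U. \tag{30}$$

*Step 3: termination.* Proposition 3.4 with radius $R_2/4$ shows that $r_n\to0$ uniformly outside $U$. Together with (29), this implies for large $n$ that $\{r_n\ge\gamma/2\}$ lies in the inner half of $U$ and that $\{r_n\le-\gamma/2\}$ lies in the outer half. Fix such an $n$ for which (30) holds and $\tau_n\ge\bar\tau$.

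Let $1\le k\le M$ and $E=\{u_n>s_k\}$. On $A_k\setminus E$ we have $r_n\ge\gamma/2$, so (30) gives $p_n\ge H_\Gamma+2\epsilon$ there. In the same way, $p_n\le H_\Gamma-2\epsilon$ on $E\setminus A_k$. Using $\Phi_n(E)=0$ and (8), we obtain
$$\Phi_n(A_k)=\Phi_n(A_k)-\Phi_n(E)\le\int_\Omega(H_\Gamma-p_n)(\chi_{A_k}-\chi_E)\le0.$$
Hence $e_n=0$, and Lemma 3.2 completes the proof. □

Finite termination gives the limiting order of the benchmark.

**Corollary 6.3.** *Assume (19) and the hypotheses of Theorem 5.5 (i), Theorem 5.5 (ii) or Theorem 6.2. Then the discrepancy principle yields*
$$\boxed{\|p_*^\delta-p_\infty\|=\mathcal O(\delta),\qquad D^{p_*^\delta}(g,u_*^\delta)+D^{p_\infty}(u_*^\delta,g)=\mathcal O(\delta^2).}$$

*Proof.* The sequence $p_n$ is eventually constant. So the index $m$ in Proposition 4.2 is bounded independently of $\delta$. □

**Remark 6.4.** In the plane, the regularity required for termination is close to necessary. If $u_n=g$ for some $n$, then every $A_k$ minimizes $P(F)-\int_Fp_n$, and $|p_n|\le t_n$. On $\mathbb T^2$, its boundary is therefore a $C^1$ curve of bounded curvature, that is, of class $C^{1,1}$.

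## 7. Evolution Equations

The time $T$ in Theorem 5.5 and the constant in Lemma 4.1 do not depend on the step sizes. We use this to transfer the results to the inverse total variation flow
$$(p^\delta)'(t)=g^\delta-u^\delta(t),\qquad p^\delta(t)\in\partial J(u^\delta(t)),\qquad p^\delta(0)=0. \tag{31}$$
By [13, Prop. 7.1, Thm. 7.3], there is a unique Lipschitz function $p^\delta$ that satisfies (31) for almost every $t$. It is the uniform limit in $L^2(\Omega)$, as $\tau\to0$, of the piecewise affine interpolants $p_\tau^\delta$ of the stationary ALM with step size $\tau$. For exact data we put $e(t)=J(g)-\langle p(t),g\rangle$.

**Theorem 7.1.** *(i) Let $g$ be binary with $C^{2,\alpha}$ edges, and let $T$ be as in Theorem 5.5. Then $p^\dagger:=p(T)$ belongs to $\partial J(g)$, and*
$$\boxed{u(t)=g\qquad\text{for almost every }t>T.}$$
*For noisy data and almost every $t>2T$,*
$$D^{p^\delta(t)}(g,u^\delta(t))+D^{p^\dagger}(u^\delta(t),g)\le(1+\sqrt2)\,t\,\delta^2.$$

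*(ii) Let $g$ be binary, or planar with separated edges, and let $2<q<\infty$. Then $e(t)=\mathcal O(t^{1-q})$ if and only if $g$ has a variational curvature in weak $L^q$.*

*Proof.* (i) Let $m$ be the first index with $m\tau\ge T$. By Theorem 5.5, $p_\tau$ is constant on $[m\tau,\infty)$, with value $p_m\in\partial J(g)$. In the limit, $p(t)=p^\dagger\in\partial J(g)$ for $t\ge T$, and (31) gives $u(t)=g$.

By (9) and (11) with the source element $p_m$, we have $\|u_n^\delta-g^\delta\|\le\sqrt2\,\delta$ for $n\ge2m$. Hence $p^\delta$ has Lipschitz constant $\sqrt2\,\delta$ on $[2T,\infty)$, and $\|u^\delta(t)-g\|\le(1+\sqrt2)\delta$ almost everywhere on this interval. Moreover, (9) gives $\|p^\delta(t)-p^\dagger\|\le t\delta$. The sum of the Bregman distances equals $\langle p^\delta(t)-p^\dagger,u^\delta(t)-g\rangle$, and the estimate follows.

(ii) Suppose that such a curvature exists. For $\tau\le1$, the proof of (a)⇒(b) in Theorem 4.3 applies with $\sigma=2$ and with $c$ independent of $\tau$. Its induction starts as soon as $L\ge J(g)$. So $e_n\le Lt_n^{1-q}$ with $L$ independent of $\tau$, and $e(t)\le Lt^{1-q}$.

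Conversely, Lemma 3.1 and (13) give in the limit
$$|p(t)|\le t,\qquad\|p(t')-p(t)\|_1\le C_ge(t)\quad\text{for }t'>t.$$
If $e(t)=\mathcal O(t^{1-q})$, then $p(t)$ converges in $L^1(\Omega)$ to a variational curvature of $g$. It lies in weak $L^q$ by the argument for (b)⇒(a). □

## 8. Conclusion

We have analyzed the ALM for total variation denoising of binary images, and of planar periodic images with finitely many gray values and separated edges. For these images, and for accumulated step sizes that grow at most geometrically, the method has the full scale of convergence rates known from the Tikhonov-Morozov method. The source condition of order $\nu>1/2$ is the existence of a variational curvature in weak $L^{2\nu+1}$. This condition is also necessary, and it is equivalent to a rate for the dual variables.

At the end of the scale, convergence becomes exact recovery. Every binary image with $C^{2,\alpha}$ edges is reached in finite time, both by the iteration and by the flow. Every planar periodic gray value image with $C^2$ edges is reached in finitely many steps, if the step sizes do not tend to zero.

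Our proofs use $K=\mathrm{Id}$ in an essential way, through (12), and they do not settle the benchmark problem for general operators or general functionals. We also leave open the case of edges that touch, finite time recovery by the flow for more than two gray values, and whether bounded curvature suffices for termination with arbitrary step sizes.
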